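# A SHORT CONVERGENCE PROOF FOR THE SIMPLIFIED PRIMAL-DUAL FORWARD-BACKWARD SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Peng, Tang and He proposed a primal-dual splitting algorithm for monotone inclusions with parallel sums of linearly composed operators. Their main theorem asserts weak convergence, for solvable problems, under conditions on the step sizes and the relaxation parameters. We give a short, self-contained proof of this theorem, after correcting two misprints without which it is false. One sum-of-squares estimate and the firm nonexpansiveness of the given resolvents show that the residual of the algorithm is cocoercive in an equivalent inner product. The proof uses no maximality theorem for sums, no inverse of a preconditioner, and no convergence theorem for a splitting method. It keeps the full range of relaxation parameters and works under weaker step size conditions than those of the corrected theorem.

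**Keywords.** Cocoercive operator; Monotone inclusion; Parallel sum; Primal-dual algorithm; Weak convergence.

## 1. Introduction

Monotone inclusions provide a common language for many convex minimization problems, and splitting algorithms solve them by treating one operator at a time [1]. Image restoration models built on infimal convolutions [2, 3] lead to inclusions that contain parallel sums of linearly composed operators. We consider the formulation of Boţ and Hendrich [4].

**Problem 1.1.** Let $\mathcal H$ and $\mathcal G_i,\mathcal X_i,\mathcal Y_i$ $(i=1,\dots,m)$ be real Hilbert spaces, and let $z\in\mathcal H$, $r_i\in\mathcal G_i$ and $\mu>0$. Let $A$, $B_i$, $D_i$ be maximally monotone on $\mathcal H$, $\mathcal X_i$, $\mathcal Y_i$, respectively, and let $C:\mathcal H\to\mathcal H$ be $\mu^{-1}$-cocoercive. Let $L_i:\mathcal H\to\mathcal G_i$, $K_i:\mathcal G_i\to\mathcal X_i$ and $M_i:\mathcal G_i\to\mathcal Y_i$ be nonzero, bounded and linear. The primal problem is to find $x\in\mathcal H$ with

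$$
z\in Ax+\sum_{i=1}^m L_i^*\big((K_i^*B_iK_i)\,\square\,(M_i^*D_iM_i)\big)(L_ix-r_i)+Cx. \tag{1.1}
$$

A *primal-dual solution* is a point $(x,\boldsymbol p,\boldsymbol q,\boldsymbol y)$, with $p_i\in\mathcal X_i$, $q_i\in\mathcal Y_i$ and $y_i\in\mathcal G_i$, such that

$$
\begin{cases}
z-\sum_{i=1}^m L_i^*K_i^*p_i\in Ax+Cx,\\
K_i(L_ix-y_i-r_i)\in B_i^{-1}p_i, & i=1,\dots,m,\\
M_iy_i\in D_i^{-1}q_i, & i=1,\dots,m,\\
K_i^*p_i=M_i^*q_i, & i=1,\dots,m.
\end{cases} \tag{1.2}
$$

The following works are the closest to ours, either in the problem or in the method of proof.

- For problems without the operators $K_i$ and $M_i$, Vũ [5] and Condat [6] analyzed primal-dual algorithms as forward-backward iterations in a modified metric. He and Yuan [7] had used such a metric for proximal point iterations. A streamlined account of this approach is given in [8].
- Becker and Combettes [9] treated the case $L_i=I$. Boţ and Hendrich [4] treated the general case, and Chen et al. [10] weakened their parameter conditions.
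- Huang, Li, Peng, Tang and He [11] proposed the algorithm studied here, which has fewer variables. Their proof of convergence [11, Theorem 3.1] rewrites (1.2) as an inclusion for three operators on a product space. It shows that a preconditioner is strongly positive, estimates a block of its inverse, and then invokes the forward-backward theorem.
- Latafat and Patrinos [12] and Giselsson [13] analyzed general preconditioned schemes by direct inequalities, with relaxation parameters that eventually stay away from the ends of their interval. Aragón-Artacho and Torregrosa-Belén [14] gave a direct proof for the Davis-Yin algorithm by adding the monotonicity inequalities of its two resolvents. All three identify weak cluster points through the maximal monotonicity of a sum of operators.

Our aim is a simpler proof of [11, Theorem 3.1]. We work only with the explicit map $T$ that performs one unrelaxed step, and we introduce no set-valued operator on the product space. Two observations suffice. First, the nested fraction in the step size condition of [11] lists the coefficients of a sum of squares. This gives at once an equivalent norm and the constant needed to control $C$. Second, the firm nonexpansiveness inequalities for the four lines of the algorithm add up to a single inequality in that norm. It follows that $I-T$ is cocoercive, and a classical argument, which we include, finishes the proof.

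Several ingredients are borrowed. The metric is that of [11]. Adding resolvent inequalities is the method of [14]. The estimate for the cocoercive term, and the constant $1/4$ that it produces, appear in [12–14]. The final step is the usual proof of the Krasnosel'skiĭ-Mann theorem [1, Theorem 5.15], which uses ideas of Groetsch [15] and Opial [16].

The statement in [11] contains two misprints: an extra term in one update and a wrong subscript in one step size condition. It is false as printed. We prove a theorem that contains the corrected statement, and Remark 3.1 gives the exact comparison.

Section 2 fixes the notation. Section 3 contains the proof and its application to convex minimization. Section 4 gives a counterexample to the printed step size condition and examines parameters used in [11]. Section 5 concludes.

## 2. Preliminaries

Our terminology follows [1]. We write $I$ for the identity and $\rightharpoonup$ for weak convergence. An operator $A:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle x-x',v-v'\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is maximally monotone if, in addition, it has no proper monotone extension. In that case $A^{-1}$ is maximally monotone too. The parallel sum is $A\,\square\,B=(A^{-1}+B^{-1})^{-1}$. An operator $C:\mathcal H\to\mathcal H$ is $\mu^{-1}$-cocoercive if

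$$
\langle x-x',Cx-Cx'\rangle\ge\mu^{-1}\|Cx-Cx'\|^2\qquad(x,x'\in\mathcal H).
$$

Let $A$ be maximally monotone and $\tau>0$. By Minty's theorem, the resolvent $J=J_{\tau A}=(I+\tau A)^{-1}$ is single-valued and defined everywhere. By definition,

$$
x=J(x+\tau v)\iff v\in Ax. \tag{2.1}
$$

Monotonicity of $A$ says that $J$ is firmly nonexpansive:

$$
\|Jw-Jw'\|^2\le\langle Jw-Jw',w-w'\rangle. \tag{2.2}
$$

Apart from these facts, the proof of the main theorem uses only elementary Hilbert space theory, including the existence of weakly convergent subsequences of bounded sequences.

For the application, $\Gamma_0(\mathcal H)$ denotes the proper lower semicontinuous convex functions, $f^*$ the conjugate of $f$, and $(f\,\square\,g)(x)=\inf_y\{f(x-y)+g(y)\}$. If $f\in\Gamma_0(\mathcal H)$, then $\partial f$ is maximally monotone, $(\partial f)^{-1}=\partial f^*$ and $J_{\tau\partial f}=\operatorname{prox}_{\tau f}$. The Fenchel-Young inequality $f(x)+f^*(v)\ge\langle x,v\rangle$ is an equality exactly when $v\in\partial f(x)$.

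## 3. Convergence of the Simplified Primal-Dual Forward-Backward Splitting Algorithm

We begin with a lemma on one step of the algorithm. We then deduce the convergence theorem and apply it to convex minimization.

Let $\mathcal K$ be the Hilbert direct sum of $\mathcal H$ and all the $\mathcal X_i,\mathcal Y_i,\mathcal G_i$, with elements $u=(x,\boldsymbol p,\boldsymbol q,\boldsymbol y)$. Given positive step sizes $\tau,\theta_{1,i},\theta_{2,i},\gamma_i$, define $Tu=(\tilde x,\tilde{\boldsymbol p},\tilde{\boldsymbol q},\tilde{\boldsymbol y})$ by

$$
\begin{aligned}
\tilde x&=J_{\tau A}\Big(x-\tau\big(Cx+\textstyle\sum_i L_i^*K_i^*p_i-z\big)\Big),\\
\tilde p_i&=J_{\theta_{1,i}B_i^{-1}}\Big(p_i+\theta_{1,i}K_i\big(L_i(2\tilde x-x)-y_i-r_i\big)\Big),\\
\tilde q_i&=J_{\theta_{2,i}D_i^{-1}}\big(q_i+\theta_{2,i}M_iy_i\big),\\
\tilde y_i&=y_i+\gamma_iK_i^*(2\tilde p_i-p_i)-\gamma_iM_i^*(2\tilde q_i-q_i).
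\end{aligned} \tag{3.1}
$$

We shall assume that

$$
\gamma_i\big(\theta_{1,i}\|K_i\|^2+\theta_{2,i}\|M_i\|^2\big)<1\qquad(i=1,\dots,m), \tag{3.2}
$$

and we set

$$
a_i=\frac1{\gamma_i}-\theta_{2,i}\|M_i\|^2,\qquad
b_i=\frac1{\theta_{1,i}}-\frac{\|K_i\|^2}{a_i},\qquad
\beta=\frac1\mu\Big(\frac1\tau-\sum_i\frac{\|K_iL_i\|^2}{b_i}\Big). \tag{3.3}
$$

This $\beta$ is the constant of [11], and (3.2) says precisely that all $a_i$ and $b_i$ are positive. Finally, define a bounded symmetric bilinear form on $\mathcal K$ by

$$
\begin{aligned}
\langle u',u\rangle_V={}&\Big\langle x',\frac x\tau-\sum_iL_i^*K_i^*p_i\Big\rangle
+\sum_i\Big\langle p_i',\frac{p_i}{\theta_{1,i}}-K_iL_ix-K_iy_i\Big\rangle\\
&+\sum_i\Big\langle q_i',\frac{q_i}{\theta_{2,i}}+M_iy_i\Big\rangle
+\sum_i\Big\langle y_i',\frac{y_i}{\gamma_i}-K_i^*p_i+M_i^*q_i\Big\rangle .
\end{aligned} \tag{3.4}
$$

**Lemma 3.1.** *Suppose that (3.2) holds and $\beta>1/4$. Put $R=I-T$ and $\delta=2-\frac1{2\beta}>0$.*

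(i) *The zeros of $R$ are the primal-dual solutions. A point $x$ solves (1.1) if and only if it is the first component of such a zero.*

(ii) *The form (3.4) is an inner product. Its norm $\|\cdot\|_V$ is equivalent to the norm of $\mathcal K$, and $\|u\|_V^2\ge\mu\beta\|x\|^2$.*

(iii) *For all $u',u''\in\mathcal K$,*

$$
2\langle u'-u'',Ru'-Ru''\rangle_V\ge\delta\|Ru'-Ru''\|_V^2. \tag{3.5}
$$

*Proof.* (i) By (2.1), the four lines of (3.1) with $Tu=u$ are the four lines of (1.2). By the definition of the parallel sum, $v_i$ belongs to $\big((K_i^*B_iK_i)\square(M_i^*D_iM_i)\big)(L_ix-r_i)$ if and only if there are $y_i,p_i,q_i$ with

$$
v_i=K_i^*p_i=M_i^*q_i,\qquad p_i\in B_iK_i(L_ix-r_i-y_i),\qquad q_i\in D_iM_iy_i .
$$

Substituting this into (1.1) gives (1.2).

(ii) We have

$$
\langle u,u\rangle_V\ge\mu\beta\|x\|^2+\sum_i\left(b_i\Big\|p_i-\frac{K_iL_ix}{b_i}\Big\|^2+a_i\Big\|y_i-\frac{K_i^*p_i}{a_i}\Big\|^2+\frac{\|q_i+\theta_{2,i}M_iy_i\|^2}{\theta_{2,i}}\right). \tag{3.6}
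$$

Indeed, after expansion both sides contain the terms $\|q_i\|^2/\theta_{2,i}$ and the cross terms

$$
-2\langle p_i,K_iL_ix\rangle-2\langle y_i,K_i^*p_i\rangle+2\langle q_i,M_iy_i\rangle .
$$

The remaining terms are compared by (3.3):

$$
\mu\beta\|x\|^2+\sum_i\frac{\|K_iL_ix\|^2}{b_i}\le\frac{\|x\|^2}\tau,\qquad
b_i\|p_i\|^2+\frac{\|K_i^*p_i\|^2}{a_i}\le\frac{\|p_i\|^2}{\theta_{1,i}},\qquad
a_i\|y_i\|^2+\theta_{2,i}\|M_iy_i\|^2\le\frac{\|y_i\|^2}{\gamma_i}.
$$

All weights in (3.6) are positive. Hence (3.6) bounds $\|x\|$, then $\|p_i\|$, then $\|y_i\|$, and then $\|q_i\|$ by constant multiples of $\langle u,u\rangle_V^{1/2}$. Since the form is bounded, (ii) follows.

(iii) In this part the letters denote differences:

$$
u=(x,\boldsymbol p,\boldsymbol q,\boldsymbol y)=u'-u'',\qquad
\tilde u=(\tilde x,\tilde{\boldsymbol p},\tilde{\boldsymbol q},\tilde{\boldsymbol y})=Tu'-Tu'',\qquad c=Cx'-Cx''.
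$$

Apply (2.2) to each line of (3.1), with $J=I$ in the last line, and divide by the step size. The constants $z$ and $r_i$ cancel, leaving

$$
\begin{aligned}
\frac{\|\tilde x\|^2}{\tau}&\le\Big\langle\tilde x,\frac x\tau-\sum_iL_i^*K_i^*p_i\Big\rangle-\langle\tilde x,c\rangle,\\
\frac{\|\tilde p_i\|^2}{\theta_{1,i}}-2\langle\tilde p_i,K_iL_i\tilde x\rangle&\le\Big\langle\tilde p_i,\frac{p_i}{\theta_{1,i}}-K_iL_ix-K_iy_i\Big\rangle,\\
\frac{\|\tilde q_i\|^2}{\theta_{2,i}}&\le\Big\langle\tilde q_i,\frac{q_i}{\theta_{2,i}}+M_iy_i\Big\rangle,\\
\frac{\|\tilde y_i\|^2}{\gamma_i}-2\langle\tilde y_i,K_i^*\tilde p_i-M_i^*\tilde q_i\rangle&=\Big\langle\tilde y_i,\frac{y_i}{\gamma_i}-K_i^*p_i+M_i^*q_i\Big\rangle .
\end{aligned}
$$

By (3.4), the sum of these relations is $\|\tilde u\|_V^2\le\langle\tilde u,u\rangle_V-\langle\tilde x,c\rangle$. Cocoercivity of $C$ and (ii) now give

$$
\langle\tilde u,u-\tilde u\rangle_V\ge\langle\tilde x,c\rangle
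\ge\frac{\|c\|^2}\mu-\langle x-\tilde x,c\rangle
\ge-\frac\mu4\|x-\tilde x\|^2
\ge-\frac1{4\beta}\|u-\tilde u\|_V^2 .
$$

Add $\|u-\tilde u\|_V^2$ to both ends and multiply by $2$. Since $u-\tilde u=Ru'-Ru''$, the result is (3.5). □

### 3.1. Main theorem

The algorithm of [11] is the relaxed iteration of $T$.

**Theorem 3.1.** *Suppose that (1.1) has a solution. Let the positive step sizes satisfy (3.2) and $\beta>1/4$, and put $\delta=2-\frac1{2\beta}$. Let $\{\lambda_n\}\subseteq[0,\delta]$ satisfy $\sum_n\lambda_n(\delta-\lambda_n)=+\infty$. For any $u_0\in\mathcal K$, define $u_n=(x_n,\boldsymbol p_n,\boldsymbol q_n,\boldsymbol y_n)$ by*

$$
u_{n+1}=u_n+\lambda_n(Tu_n-u_n)\qquad(n\ge0). \tag{3.7}
$$

*Then there is a primal-dual solution $(\bar x,\bar{\boldsymbol p},\bar{\boldsymbol q},\bar{\boldsymbol y})$ such that $x_n\rightharpoonup\bar x$, $p_{i,n}\rightharpoonup\bar p_i$, $q_{i,n}\rightharpoonup\bar q_i$ and $y_{i,n}\rightharpoonup\bar y_i$ for every $i$.*

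*Proof.* By Lemma 3.1, $R$ has a zero, and it suffices to show that $\{u_n\}$ converges weakly to a zero of $R$ in the Hilbert space $(\mathcal K,\langle\cdot,\cdot\rangle_V)$. Put $T_n=I-\lambda_nR$, so that $u_{n+1}=T_nu_n$. Expanding the square and using (3.5), we obtain

$$
\|T_nu-T_nv\|_V^2\le\|u-v\|_V^2-\lambda_n(\delta-\lambda_n)\|Ru-Rv\|_V^2\qquad(u,v\in\mathcal K). \tag{3.8}
$$

Take $u=u_n$ and let $v$ be any zero of $R$. Then $\|u_n-v\|_V$ is nonincreasing, and

$$
\sum_n\lambda_n(\delta-\lambda_n)\|Ru_n\|_V^2<+\infty. \tag{3.9}
$$

Taking $u=u_n$ and $v=u_{n+1}$ instead gives

$$
\lambda_n\|Ru_{n+1}\|_V=\|T_nu_n-T_nu_{n+1}\|_V\le\|u_n-u_{n+1}\|_V=\lambda_n\|Ru_n\|_V .
$$

Since $u_{n+1}=u_n$ when $\lambda_n=0$, the sequence $\|Ru_n\|_V$ is nonincreasing. By (3.9) and the assumption on $\{\lambda_n\}$, its limit is $0$.

The bounded sequence $\{u_n\}$ has a weak cluster point. If $u_{n_k}\rightharpoonup v$, then (3.5) gives

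$$
\delta\|Rv\|_V^2=\lim_k\delta\|Ru_{n_k}-Rv\|_V^2\le\lim_k2\langle u_{n_k}-v,Ru_{n_k}-Rv\rangle_V=0,
$$

so $Rv=0$. If $v$ and $w$ are two weak cluster points, it follows that

$$
2\langle u_n,v-w\rangle_V=\|u_n-w\|_V^2-\|u_n-v\|_V^2+\|v\|_V^2-\|w\|_V^2
$$

converges. Passing to the two subsequences yields $\langle v,v-w\rangle_V=\langle w,v-w\rangle_V$, so $v=w$. Thus $\{u_n\}$ converges weakly to a zero of $R$. □

**Remark 3.1.** Theorem 3.1 contains [11, Theorem 3.1] once the following two misprints are corrected.

(a) The printed update of $\tilde y_i$ has an additional term $-\gamma_iK_ir_i$. This vector lies in $\mathcal X_i$, whereas $\tilde y_i\in\mathcal G_i$. Even if these spaces coincide, fixed points would satisfy $K_i^*p_i-M_i^*q_i=K_ir_i$, which contradicts (1.2) unless the term vanishes. The operator form [11, (3.2)], which is what the proof there analyzes, has no such term and is exactly (3.7).

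(b) Condition (ii) of [11, Theorem 3.1] amounts to $\alpha<1$, where $\alpha$ should read

$$
\alpha=\max_j\left(\sqrt{\theta_{1,j}\gamma_j}\,\|K_j\|+\max\Big\{\Big(\tau\sum_i\theta_{1,i}\|K_iL_i\|^2\Big)^{1/2},\ \sqrt{\theta_{2,j}\gamma_j}\,\|M_j\|\Big\}\right). \tag{3.10}
$$

The printed statement has $\theta_{2,j}$ in the coefficient of $\|K_j\|$. The correct parameter $\theta_{1,j}$ appears in the coefficient of the $p$-terms in the positivity estimate of [11]. Example 4.1 shows that the printed condition allows divergence.

The left side of (3.2) is at most $\alpha^2$, so $\alpha<1$ implies (3.2). The condition $2\beta>1$ of [11] implies $\beta>1/4$. The solvability assumption, the conditions on $\{\lambda_n\}$ and the conclusion are the same in both theorems.

**Remark 3.2.** The forward-backward approach of [4–6, 8, 11] involves a set-valued operator $\boldsymbol M$, a skew operator $\boldsymbol S$, a cocoercive operator $\boldsymbol Q$ and a preconditioner $\boldsymbol V$. For the present theorem it needs:

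1. strong positivity of $\boldsymbol V$;
2. a separate estimate of a block of $\boldsymbol V^{-1}$, to obtain cocoercivity of $\boldsymbol V^{-1}\boldsymbol Q$;
3. maximal monotonicity of $\boldsymbol M+\boldsymbol S$, and of $\boldsymbol V^{-1}(\boldsymbol M+\boldsymbol S)$ in the new metric;
4. the averagedness constant of a forward step followed by a backward step;
5. the Krasnosel'skiĭ-Mann theorem.

Here (3.6) replaces items 1 and 2, and it makes the constant $\alpha$ unnecessary. Item 3 disappears, because $T$ is given explicitly and (3.5) itself identifies the cluster points. Item 4 is replaced by the addition in Lemma 3.1(iii), and item 5 is proved above in full. The direct arguments in [12–14] also avoid item 4, but they retain a maximality argument and would still require items 1 and 2 for this algorithm.

**Remark 3.3.** Put $\eta_i=y_i-2\gamma_i(K_i^*p_i-M_i^*q_i)$, and define $\tilde\eta_i$ in the same way from $Tu$. Then (3.1) gives

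$$
\tilde\eta_i=\eta_i+\gamma_i(K_i^*p_i-M_i^*q_i),\qquad y_i=2\tilde\eta_i-\eta_i .
$$

Thus (3.7) is an iteration of Vũ-Condat type with blockwise step sizes, primal variable $(x,\boldsymbol\eta)$ and dual variable $(\boldsymbol p,\boldsymbol q)$. We have not used this reduction, since the convergence proofs in [5, 6] follow the approach described in Remark 3.2.

### 3.2. Applications to convex minimization problems

For completeness, we recover the application in [11, Theorem 3.2].

**Problem 3.1.** Keep the spaces, vectors and linear operators of Problem 1.1. Let $f\in\Gamma_0(\mathcal H)$, $g_i\in\Gamma_0(\mathcal X_i)$ and $l_i\in\Gamma_0(\mathcal Y_i)$. Let $h:\mathcal H\to\mathbb R$ be convex and differentiable with a $\mu$-Lipschitz gradient. The primal problem is to minimize

$$
F(x)=f(x)+h(x)-\langle x,z\rangle+\sum_i\big((g_i\circ K_i)\,\square\,(l_i\circ M_i)\big)(L_ix-r_i).
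$$

The dual problem is to maximize, subject to $K_i^*p_i=M_i^*q_i$ for all $i$,

$$
G(\boldsymbol p,\boldsymbol q)=-(f^*\,\square\,h^*)\Big(z-\sum_iL_i^*K_i^*p_i\Big)-\sum_i\big(g_i^*(p_i)+l_i^*(q_i)+\langle p_i,K_ir_i\rangle\big).
$$

**Theorem 3.2.** *Take $A=\partial f$, $C=\nabla h$, $B_i=\partial g_i$ and $D_i=\partial l_i$. Suppose that (1.1) has a solution and that the parameters are as in Theorem 3.1. Then, in (3.7), $\{x_n\}$ converges weakly to a minimizer of $F$, and $\{(\boldsymbol p_n,\boldsymbol q_n)\}$ converges weakly to a solution of the dual problem.*

*Proof.* By the Baillon-Haddad theorem [1, Corollary 18.17], a $\mu$-Lipschitz gradient of a convex function is $\mu^{-1}$-cocoercive. Theorem 3.1 therefore gives a weak limit satisfying (1.2). For any $x,\boldsymbol y$ and any feasible $(\boldsymbol p,\boldsymbol q)$, put $w=z-\sum_iL_i^*K_i^*p_i$ and $t_i=K_i(L_ix-r_i-y_i)$. The Fenchel-Young inequality gives

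$$
f(x)+h(x)+(f^*\square h^*)(w)\ge\langle x,w\rangle,\quad
g_i(t_i)+g_i^*(p_i)\ge\langle t_i,p_i\rangle,\quad
l_i(M_iy_i)+l_i^*(q_i)\ge\langle M_iy_i,q_i\rangle .
$$

The right sides add up to $\langle x,z\rangle-\sum_i\langle p_i,K_ir_i\rangle$. Taking the infimum over $\boldsymbol y$ gives $F(x)\ge G(\boldsymbol p,\boldsymbol q)$. At a point satisfying (1.2), the displayed inequalities are all equalities. Hence $F(\bar x)=G(\bar{\boldsymbol p},\bar{\boldsymbol q})$, and both points are optimal. □

## 4. Numerical Examples

We give two examples that can be checked by hand. The first shows that the printed condition in Remark 3.1(b) is insufficient, and that the bound $1$ in (3.2) cannot be increased.

**Example 4.1.** Fix $s>1$. Let $m=1$, omit the index $i$, and let all spaces be $\mathbb R$. Take $L=K=M=1$, $z=r=0$, $C=0$ and $\mu=1$. Let $A=B=D$ be the normal cone operator of $\{0\}$. Then $x=0$ solves (1.1), $J_{\tau A}=0$, and the other two resolvents in (3.1) are the identity.

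Choose $\gamma=1$, $\theta_2=1/9$ and $\theta_1=s-1/9$, so that the left side of (3.2) equals $s$. Formula (3.3) gives $a=8/9$ and $b<0$, whence $\beta>1/\tau$. The printed version of $\alpha$ equals $\max\{\sqrt{\tau\theta_1}+1/3,\ 2/3\}$.

Put $\rho=s+\sqrt{s^2-s}>1$. For small $\tau$, the printed $\alpha$ is less than $1$, $2\beta>1$, and $\delta>2/\rho$. A constant $\lambda_n=\lambda\in(2/\rho,\delta)$ then satisfies all the printed hypotheses of [11, Theorem 3.1].

Start from $(x_0,p_0,q_0,y_0)=(0,s,0,\rho)$. Then $x_n=0$, and $w_n=p_n-q_n$ satisfies

$$
w_{n+1}=w_n-\lambda sy_n,\qquad y_{n+1}=y_n+\lambda(w_n-2sy_n).
$$

Since $\rho^2=2s\rho-s$, we obtain $(w_n,y_n)=(1-\lambda\rho)^n(s,\rho)$, which is unbounded. For instance, $s=9/5$, $\tau=1/10$ and $\lambda=1$ give $y_n=3(-2)^n$. This example adapts the bilinear one used to test step size bounds for the Chambolle-Pock method; see [17, Section 7].

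**Example 4.2.** For the $\ell_2$-IC denoising model, [11, Tables 2 and 3] use $\|K\|=\|KL\|=2.8072$, $\|M\|=5.6133$ and $\theta_2=\gamma=0.1$. Table 1 evaluates the conditions for the six choices of $(\theta_1,\tau)$ tested there.

TABLE 1. Step size conditions for the $\ell_2$-IC model, rounded to two decimals.

| Case | $\theta_1$ | $\tau$ | $\alpha$ in (3.10) | Left side of (3.2) | $\beta$ |
|---|---|---|---|---|---|
| 1 | 0.1 | 0.2 | 0.84 | 0.39 | 4.11 |
| 2 | 0.1 | 0.4 | 0.84 | 0.39 | 1.61 |
| 3 | 0.2 | 0.1 | 0.96 | 0.47 | 7.95 |
| 4 | 0.3 | 0.1 | 1.05 | 0.55 | 6.39 |
| 5 | 0.4 | 0.1 | 1.12 | 0.63 | 4.16 |
| 6 | 0.5 | 0.1 | 1.26 | 0.71 | 0.72 |

The corrected condition $\alpha<1$ excludes Cases 4–6, and Case 4 is the one selected for the comparisons in [11]. All six cases satisfy the step size conditions of Theorem 3.1.

## 5. Conclusions

We proved the corrected convergence theorem of [11] from one sum-of-squares estimate and the firm nonexpansiveness of the resolvents in the algorithm. For solvable problems, the proof gives weak convergence under (3.2) and $\beta>1/4$, with the same conditions on the relaxation parameters as in [11]. These step size conditions are weaker than the corrected conditions of [11], and the bound in (3.2) cannot be increased if the other hypotheses are left unchanged.

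## References

[1] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edition, Springer, 2017.

[2] A. Chambolle and P.L. Lions, Image recovery via total variation minimization and related problems, Numer. Math. 76 (1997), 167-188.

[3] S. Setzer, G. Steidl, and T. Teuber, Infimal convolution regularizations with discrete $\ell_1$-type functionals, Commun. Math. Sci. 9 (2011), 797-827.

[4] R.I. Boţ and C. Hendrich, Solving monotone inclusions involving parallel sums of linearly composed maximally monotone operators, Inverse Probl. Imaging 10 (2016), 617-640.

[5] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013), 667-681.

[6] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013), 460-479.

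[7] B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci. 5 (2012), 119-149.

[8] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists, SIAM Rev. 65 (2023), 375-435.

[9] S.R. Becker and P.L. Combettes, An algorithm for splitting parallel sums of linearly composed monotone operators, with applications to signal recovery, J. Nonlinear Convex Anal. 15 (2014), 137-159.

[10] J.J. Chen, X.Y. Luo, Y.C. Tang, and Q.L. Dong, Primal-dual splitting algorithms for solving structured monotone inclusion with applications, Symmetry 13 (2021), 2415.

[11] W. Huang, H. Li, J. Peng, Y. Tang, and H. He, Simplified primal-dual forward-backward splitting algorithm for solving structured monotone inclusion with applications, J. Nonlinear Var. Anal. 9 (2025), 927-945.

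[12] P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, Comput. Optim. Appl. 68 (2017), 57-93; arXiv:1602.08729.

[13] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199-2226; arXiv:1908.07449.

[14] F.J. Aragón-Artacho and D. Torregrosa-Belén, A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes, Set-Valued Var. Anal. 30 (2022), 1011-1029; arXiv:2108.01318.

[15] C.W. Groetsch, A note on segmenting Mann iterates, J. Math. Anal. Appl. 40 (1972), 369-372.

[16] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[17] S. Banert, M. Upadhyaya, and P. Giselsson, The Chambolle-Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.
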